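\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\op}{\mathrm{op}}

\title{Changepoint estimation via the best sparse projection under unknown Gaussian dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A change in the mean of a high-dimensional time series may be visible only after projection. We ask how strong it must be when the noise is a non-degenerate Gaussian process with stationary increments, but its dependence across coordinates and time is otherwise arbitrary and unknown. Consider $n$ observations in $p$ dimensions with one change in the central half of the series. Let $\vartheta$ be the signal-to-noise ratio of the best $k$-sparse projection, and suppose that $n\gtrsim k\log^2(np)$. We show that the minimax detection threshold for $n\vartheta^2$ has order $k^2\log^2(ep)$ when $k\le p^{1/2-\epsilon}$, which is the square of its order under white noise. For $k\ge p^{3/4}$ it is $pk^{1/2}$ up to logarithmic factors, so unrestricted projections require $p^{3/2}$ in place of $p^{1/2}$. For the remaining $k$, our bounds differ by at most $p^{1/12}$ and logarithmic factors. Once $n\vartheta^2\gtrsim k^2\log^2(ep/k)$, with $k$ and $\vartheta\le1$ known, the change can be located with error $O_P(\vartheta^{-2})$, as if the direction were given. For multiple changepoints, we give a procedure with finite-sample error control that needs no knowledge of the sparsity or the dependence. Our procedures take exponential time for general $k$.
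\end{abstract}

\section{Introduction}

The coordinates of a large data stream are rarely independent of one another, or of their own past. Prices share stochastic trends, and neighbouring sensors drift together. A change that is hidden by such fluctuations in every coordinate may nevertheless be clear in a linear combination in which they cancel.

\citet{WS} proposed to estimate a changepoint by finding a sparse projection direction and then analysing the projected series. Their main theory is for white noise. They also treat temporal dependence, with independent coordinates and a known bound on the summed autocovariances. Separately, they treat spatial dependence with covariance matrix $\Sigma$. There the ideal direction for a change $\theta$ is $\Sigma^{-1}\theta$, and they give guarantees for two one-parameter families of matrices. This leaves open what projection can achieve when both kinds of dependence are present and neither is modelled.

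We study this question for non-degenerate Gaussian noise with stationary increments. We suppose only that \emph{some} combination of $k$ coordinates has signal-to-noise ratio $\vartheta$. In other directions, the noise may have long memory, unit roots and any number of factors. For a single, central change, a statistician who knows the law of the noise can detect it once $n\vartheta^2\gtrsim\min\{k\log(ep/k),p^{1/2}\}$. Our main result, Theorem~\ref{Thm:Main}, shows that not knowing this law has a polynomial cost, however long the series. For $n\gtrsim k\log^2(np)$, and ignoring logarithmic factors, the thresholds for $n\vartheta^2$ are as follows.
\begin{center}
\begin{tabular}{lccc}
\hline
 & $k\le p^{1/2}$ & $p^{1/2}<k<p^{3/4}$ & $k\ge p^{3/4}$\\
\hline
known law, sufficient & $k$ & $p^{1/2}$ & $p^{1/2}$\\
unknown law, sufficient & $k^2$ & $\min(k^2,pk^{1/2})$ & $pk^{1/2}$\\
unknown law, necessary & $k^2$ & $k^{3/2}p^{1/4}$ & $pk^{1/2}$\\
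\hline
\end{tabular}
\end{center}
For $k\le p^{1/2-\epsilon}$ the bounds agree up to constants. We have not closed the gap in the middle column.

The squaring has a simple explanation. A search over sparse directions can fit about $k\log p$ low-frequency components of persistent noise to almost any shape, as in a spurious regression \citep{Phillips}. These frequencies must therefore be given up. A step keeps only a fraction of order $1/(k\log p)$ of its energy at the other frequencies, and what remains must still exceed $k\log p$.

The upper bounds rest on two tools. The first is a self-normalised inequality that holds, with universal constants, for every non-degenerate stationary Gaussian vector sequence (Proposition~\ref{Prop:Leverage}). The second is a random filter that leaves the law of the noise almost unchanged, but turns a changepoint into a regression on a Gaussian vector of our own choosing (Proposition~\ref{Prop:Key}). The first tool also shows that, above the threshold $k^2\log^2(ep/k)$, the oracle rate of localisation is attainable when $k$ and $\vartheta\le 1$ are known (Theorem~\ref{Thm:Location}).

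For white noise, minimax detection rates were obtained by \citet{EH}, \citet{LGS} and, for multiple changes, \citet{PCV}. \citet{LGS} also consider spatial dependence, mainly for dense changes. Separately, they consider temporal dependence for dense changes, with identity marginal covariance and a bound on the autocovariances. \citet{AK} study the efficiency of oracle projections. Methods that allow both kinds of dependence include those of \citet{Jirak}, \citet{WZVS}, \citet{WZLF} and \citet{LZHC}. These are calibrated asymptotically under weak dependence, and they aggregate coordinatewise statistics. We are not aware of earlier minimax results for the best projection under unrestricted dependence.

Several of our ideas have precedents. The random filter is a relative of Fourier phase randomisation \citep{Theiler}, which is exact for circular processes \citep{Chan}, and we use it in the manner of a conditional randomisation test \citep{CFJL}. The resulting statistic is a regularised Hotelling statistic \citep{CPPW}, with a penalty taken from optimal design \citep{KW}. One step in the proof of Proposition~\ref{Prop:Leverage} is close to the ridge leverage bound of \citet{Avron}. The lower bounds hide a direction in isotropic noise, as in \citet{DKS}.

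Section~\ref{Sec:Problem} describes the model and states the main result. Sections~\ref{Sec:Single} and~\ref{Sec:Multiple} give the procedures for one and for several changepoints, and Section~\ref{Sec:Lower} gives the lower bounds. Proofs are in Section~\ref{Sec:Proofs}, and auxiliary results, including the standard facts (F1)--(F5), are in Section~\ref{Sec:Aux}.

We end this section with some notation. We write $\|\cdot\|_2$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\op}$ for the operator norm. Let $\mathbb{B}(k)$ be the set of vectors in $\R^p$ with at most $k$ non-zero entries. Put $H_k:=k\log(ep/k)$, so that $H_k\ge k$ and $\binom pk\le e^{H_k}$. Total variation distance is denoted by $\TV$. The letters $C$ and $c$ denote positive universal constants that may vary between occurrences, and $a\lesssim b$ means $a\le Cb$.

\section{Problem description}
\label{Sec:Problem}

Let $n\ge8$, and suppose that we observe
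\[
X_t=\mu_t+W_t\in\R^p,\qquad 1\le t\le n,
\]
where the means $\mu_t$ are deterministic. Throughout, $W$ belongs to the class $\mathcal W$ of centred Gaussian processes with stationary increments for which $(W_{t+1}-W_t)_{1\le t<n}$ has a non-singular covariance matrix. We assume no bound on the eigenvalues of this matrix.

The changepoints $z_1<\dots<z_\nu$ are the indices $z$ with $\mu_{z+1}\ne\mu_z$. Put $z_0:=0$, $z_{\nu+1}:=n$, $\theta^{(i)}:=\mu_{z_i+1}-\mu_{z_i}$ and $\Delta_i:=\min(z_i-z_{i-1},z_{i+1}-z_i)$. We say that an interval $(s,e]$ \emph{contains} the changepoint $z$ if $s<z<e$.

The noise level of a projection $a\in\R^p$ is defined by
\[
\sigma^2(a):=\max\biggl\{\operatorname{var}\Bigl(\sum_{t=1}^n w_ta^\top W_t\Bigr):\ \sum_{t=1}^n w_t=0,\ \|w\|_2=1\biggr\}.
\]
For stationary noise, this is at most $\sum_{u\in\mathbb Z}|\operatorname{cov}(a^\top W_0,a^\top W_u)|$. The strength of a change $\theta$ along its best $k$-sparse projection is
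\[
\vartheta_k(\theta):=\max_{a\in\mathbb B(k)\setminus\{0\}}\frac{|a^\top\theta|}{\sigma(a)}.
\]
If the $W_t$ are independent $N_p(0,\Sigma)$ vectors and $\Sigma^{-1}\theta\in\mathbb B(k)$, then $\vartheta_k^2(\theta)=\theta^\top\Sigma^{-1}\theta$. Thus $\vartheta_k$ extends the oracle benchmarks of \citet{WS}. We do not require $\theta$ itself to be sparse.

Let $\mathcal P_0$ be the class of laws of $X=(X_1,\dots,X_n)$ with $W\in\mathcal W$ and no changepoint. Let $\mathcal P(k,\vartheta)$ be the class with $W\in\mathcal W$ and exactly one changepoint $z\in[n/4,3n/4]$, whose change vector satisfies $\vartheta_k(\theta)\ge\vartheta$. The \emph{detection threshold} $\mathcal E(n,p,k)$ is the infimum of the values $n\vartheta^2$ for which some possibly randomised test $\psi$ satisfies
\[
\sup_{P\in\mathcal P_0}\E_P\psi+\sup_{P\in\mathcal P(k,\vartheta)}\E_P(1-\psi)\le\frac15 .
\]
Define
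\begin{align*}
\mathcal E_-&:=\max\biggl\{k^2\log^2\Bigl(1+\frac p{k^2}\Bigr),\ \frac{\min(k^2,\,k^{3/2}p^{1/4},\,pk^{1/2})}{\log^3(np)}\biggr\},\\
\mathcal E_+&:=\min\bigl\{k^2\log^2(ep/k),\ pk^{1/2}\log^4(np)\bigr\}.
\end{align*}

\begin{thm}
\label{Thm:Main}
There are universal constants $c,C>0$ such that, if $1\le k\le p$ and $n\ge Ck\log^2(np)$, then
\[
c\,\mathcal E_-\le\mathcal E(n,p,k)\le C\,\mathcal E_+ .
\]
In particular, for $k\le p^{1/2-\epsilon}$ the threshold is $k^2\log^2(ep)$ up to factors depending only on $\epsilon>0$, and for $k\ge p^{3/4}$ it is $pk^{1/2}$ up to powers of $\log(np)$.
\end{thm}

Apart from logarithms, the ratio $\mathcal E_+/\mathcal E_-$ is largest at $k=p^{2/3}$, where it equals $p^{1/12}$. For comparison, suppose that the law of $W$ is known. The difference between the averages of the last and first quarters of the data is then Gaussian with known covariance. Its non-centrality on some set of $k$ coordinates is at least $n\vartheta^2/8$. Chi-squared tests on these sets, or on all coordinates, therefore succeed when $n\vartheta^2\gtrsim\min(H_k,p^{1/2})$.

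\section{Data-driven projections for a single changepoint}
\label{Sec:Single}

A \emph{window} is a triple of integers $(t,h,r)$ with $h,r\ge1$. Its local CUSUM vectors are
\[
Y_j:=\frac1{\sqrt{2h}}\sum_{i=1}^h\bigl(X_{t+(3j+1)h+i}-X_{t+(3j-1)h+i}\bigr),\qquad |j|\le r .
\]
They use the interval $I:=(t-(3r+1)h,\ t+(3r+2)h]$, which has length at most $9rh$. We consider only windows with $I\subseteq(0,n]$. The noise vectors $\xi_j:=Y_j-\E Y_j$ form part of a centred stationary Gaussian sequence, and have a joint density. The contrasts are orthonormal, so the covariance matrix of $(a^\top\xi_j)_{|j|\le r}$ has operator norm at most $\sigma^2(a)$.

A window is \emph{null} if $I$ contains no changepoint. It is \emph{aligned} with a change $\theta$ at $z$ if $t\le z\le t+h$ and $I$ contains no other changepoint. In these two cases,
\begin{equation}
\label{Eq:Spike}
Y_j=\beta\mathbf 1_{\{j=0\}}+\xi_j,
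\end{equation}
with $\beta=0$ and $\beta=(h/2)^{1/2}\theta$ respectively.

\subsection{Sparse directions}

The \emph{leverage test} with sparsity $k$ rejects if, in some sparse projection, the central CUSUM outweighs all the others together:
\[
(a^\top Y_0)^2>\sum_{0<|j|\le r}(a^\top Y_j)^2\qquad\text{for some }a\in\mathbb B(k).
\]
The right-hand side need not estimate any population quantity, since the noise need not be ergodic. The following inequality shows that the test is valid nonetheless.

\begin{prop}
\label{Prop:Leverage}
Let $(\xi_j)$ be a centred stationary Gaussian sequence in $\R^p$ such that $(\xi_j)_{|j|\le r}$ has a density. For $s\in(0,1)$,
\[
\PP\biggl\{(a^\top\xi_0)^2>s\sum_{|j|\le r}(a^\top\xi_j)^2\text{ for some }a\in\mathbb B(k)\biggr\}\le\exp(8H_k-rs/12).
\]
\end{prop}

\begin{cor}
\label{Cor:Leverage}
The leverage test rejects a null window with probability at most $\exp(8H_k-r/24)$. It rejects an aligned window with probability at least $1-e^{-r}$ if $h\vartheta_k^2(\theta)>128r$.
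\end{cor}

Both $r$ and $h\vartheta_k^2$ thus need to be of order $H_k$, which gives the rate $H_k^2$.

\subsection{Denser directions}

For large $k$, it is better to average over directions than to search for one. Fix $\alpha\in(0,1/20]$ and a sufficiently large universal constant $C_0\ge216$. Put
\begin{equation}
\label{Eq:Tuning}
\lambda:=\log(np/\alpha),\quad x:=2\lambda,\quad m:=\lceil C_0k\lambda\rceil,\quad K:=\lceil x\rceil,\quad \kappa:=(64mx)^{-1/2}.
\end{equation}
Let $\tau_K$ be the Taylor polynomial of degree $K$ of $y\mapsto\sqrt{1-y}$ at zero.

\begin{algo}[the key test with sparsity $k$, on a window with $r=(4K+2)m$]
\label{Algo:Key}
\leavevmode
\begin{enumerate}
\item Draw a `key' $g\sim N_{2m}(0,I)$. Let $\gamma(\omega):=\kappa\sum_{j=1}^{2m}g_j\sin(j\omega)$, and define a real filter $(u_j)_{|j|\le4Km}$ by
\[
\hat u(\omega):=\sum_j u_je^{\mathrm ij\omega}=\tau_K\bigl(\gamma(\omega)^2\bigr)+\mathrm i\gamma(\omega).
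\]
\item Let $D\in\R^{p\times2m}$ have $j$th column $\sum_l u_l(Y_{j-l}-Y_{-j-l})$.
\item Independently draw a uniformly distributed $2m\times 2m$ orthogonal matrix $O=(O_1,O_2)$, with $m$ columns in each block. Put $D^{(i)}:=DO_i$ and $g^{(i)}:=O_i^\top g$.
\item Let $\mathcal A:=\{a\in\mathbb B(k):\|D^{(1)\top}a\|_2\le1\}$. If $\mathcal A$ is unbounded, do not reject. Otherwise let $M$ maximise the determinant over the convex hull of $\{aa^\top:a\in\mathcal A\}$.
\item With $R:=(I+mD^{(2)\top}MD^{(2)})^{-1}$, reject if $T:=\tr R-g^{(2)\top}Rg^{(2)}>2\sqrt{mx}$.
\end{enumerate}
\end{algo}

The odd part of the filter is a multiple of the key. The even part serves only to make $|\hat u|$ almost equal to one, so that the filtered noise carries almost no information about the key. A change, on the other hand, adds $\kappa\beta g^\top$ to $D$. Step~5 asks whether a ridge regression of the key on the data fits unusually well. The penalty from Step~4 accommodates every sparse direction of small empirical variance. The random rotation ensures that a penalty learnt on one half of $D$ remains suitable on the other. When $k=p$, we simply have $M=(pD^{(1)}D^{(1)\top})^{-1}$.

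\begin{prop}
\label{Prop:Key}
The key test rejects a null window with probability at most $3e^{-x}$. There is a universal constant $C$ such that it rejects an aligned window with probability at least $1-8e^{-x}$ if $k\ge p^{2/3}$ and $h\vartheta_k^2(\theta)\ge Cpk^{-1/2}\lambda^2$.
\end{prop}

\subsection{Locating the change}

\citet{WS} separate the choice of direction from localisation by using odd and even time points. Under arbitrary dependence, no such split gives independence. We use a randomly shifted grid instead, and choose a direction that does not depend on where the change lies within its grid cell.

Given $k$, $\vartheta\in(0,1]$ and $\delta\in(0,1/2]$, and a sufficiently large universal constant $C_1$, put
\[
h:=\lceil C_1/(\delta\vartheta^2)\rceil,\qquad N:=\lfloor(n/h)^{1/2}/200\rfloor,\qquad r:=1000N,\qquad h_0:=Nh.
\]

\begin{algo}[location of a single changepoint]
\label{Algo:Location}
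\leavevmode
\begin{enumerate}
\item Draw $U$ uniformly from $\{0,h,\dots,(N-1)h\}$. Let $t$ be the first point of the grid $U+h_0\mathbb Z$ for which the leverage test with sparsity $k$ rejects $(t,h_0,2r)$.
\item For $|j|\le r$, divide $(t-2h_0,t+3h_0]+5jh_0$ into $5N$ blocks of length $h$. Let $Z^{(j)}\in\R^{p\times5N}$ be the matrix of block averages, with each row centred. Let $Z(a)$ be the matrix with rows $a^\top Z^{(j)}$, $j\ne0$.
\item Let $\hat\theta$ be the average of the last $N$ columns of $Z^{(0)}$ minus that of the first $N$. Let $\hat a$ minimise $\|Z(a)\|_{\op}$ over $a\in\mathbb B(k)$ with $a^\top\hat\theta=1$.
\item Shift $\hat a^\top Z^{(0)}$ by a constant so that its first $N$ entries sum to zero, and call the result $y$. Let $\hat\imath$ minimise $\sum_{l\le i}(y_l-1/2)$ over $1\le i\le5N$. Output the right endpoint $\hat z$ of block $\hat\imath$.
\end{enumerate}
Ties are broken by a fixed measurable rule. If a step is impossible, output $\lfloor n/2\rfloor$.
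\end{algo}

\begin{thm}
\label{Thm:Location}
There is a universal constant $C$ such that, if $\vartheta\in(0,1]$, $\delta\in(0,1/2]$ and $n\vartheta^2\ge C\delta^{-1}\{H_k+\log(1/\delta)\}^2$, then the output of Algorithm~\ref{Algo:Location} satisfies
\[
\sup_{P\in\mathcal P(k,\vartheta)}\PP_P\Bigl(|\hat z-z|>\frac{C}{\delta\vartheta^2}\Bigr)\le\delta .
\]
\end{thm}

The order $\vartheta^{-2}$ cannot be improved even for white noise and a known direction, by the two-point argument of \citet{WS}.

\section{Estimating multiple changepoints}
\label{Sec:Multiple}

We combine the local tests from the shortest interval upwards, in the spirit of \citet{PCV} and \citet{Fryzlewicz}. The only input other than the data is $\alpha\in(0,1/20]$.

\begin{algo}[multiple changepoints]
\label{Algo:Multiple}
\leavevmode
\begin{enumerate}
\item For every $h\in\{1,2,4,\dots\}$, $t\in h\mathbb Z$ and $k\in\{1,\dots,p\}$, run the leverage test with $r=\lceil C_0\{H_k+\log(n/(\alpha h))\}\rceil$, and run the key test, whenever the respective windows fit in $(0,n]$.
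\item Among the intervals of the rejected windows, repeatedly select a shortest one that is disjoint from those already selected, until none remains. Output the selected intervals.
\end{enumerate}
\end{algo}

\begin{thm}
\label{Thm:Multiple}
There is a universal constant $C$ such that the following holds for every $W\in\mathcal W$ and every mean sequence.
\begin{enumerate}
\item[(a)] With probability at least $1-\alpha$, every output interval contains a changepoint.
\item[(b)] Let $\mathcal I\subseteq\{1,\dots,\nu\}$. Suppose that for each $i\in\mathcal I$ there are $k_i\le p$ and $\ell_i\le\Delta_i$ such that, with $A_i:=H_{k_i}+\log\{n/(\alpha\ell_i)\}$, one of the following holds:
\begin{align}
\ell_i&\ge CA_i &&\text{and}& \ell_i\vartheta_{k_i}^2(\theta^{(i)})&\ge CA_i^2,\label{Eq:CondA}\\
\ell_i&\ge Ck_i\lambda^2 &&\text{and}& \ell_i\vartheta_{k_i}^2(\theta^{(i)})&\ge Cpk_i^{1/2}\lambda^4.\label{Eq:CondB}
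\end{align}
Then, with probability at least $1-2\alpha$, the event in (a) occurs and each $z_i$ with $i\in\mathcal I$ is the only changepoint in an output interval of length at most $\ell_i$. If $\mathcal I=\{1,\dots,\nu\}$, there are exactly $\nu$ output intervals on this event.
\end{enumerate}
\end{thm}

Because the procedure adapts to $k$, little is lost when the noise is benign. For example, under white noise a $k$-sparse change has $\vartheta_1^2\ge\vartheta_k^2/k$. For a single central change, fixed $\alpha$ and $n\gtrsim\log(ep)$, condition~\eqref{Eq:CondA} therefore holds with sparsity one as soon as $n\vartheta_k^2\gtrsim k\log^2(ep)$.

The algorithm runs in polynomial time if the leverage test is restricted to bounded $k$ and the key test to $k=p$. For general $k$, it searches over all supports. We have not optimised the constants, and we make no claim about numerical performance.

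\section{Lower bounds}
\label{Sec:Lower}

\begin{thm}
\label{Thm:Lower}
There is a universal constant $c>0$ with the following property. If $n\vartheta^2\le c\,\mathcal E_-$, then there is a mixture $P$ of laws in $\mathcal P_0$ such that, for every integer $z\in[n/4,3n/4]$, some mixture $Q_z$ of laws in $\mathcal P(k,\vartheta)$ with changepoint $z$ satisfies $\TV(P,Q_z)\le1/10$.
\end{thm}

In this regime, the two worst-case error probabilities of any test sum to at least $9/10$. Comparing $z=\lceil n/4\rceil$ with $z=\lfloor3n/4\rfloor$ also shows that any estimator has $|\hat z-z|\ge n/8$ with probability at least $2/5$ under some law in $\mathcal P(k,\vartheta)$. For $k\le p^{1/2-\epsilon}$ and $\vartheta\le1$, Theorems~\ref{Thm:Location} and~\ref{Thm:Lower} therefore show that the minimax localisation error falls from order $n$ to order $\vartheta^{-2}$ as $n\vartheta^2$ passes through the order $k^2\log^2(ep)$.

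In our constructions, the change is parallel to the good projection, so it is also $k$-sparse. The noise is strongly persistent in the orthogonal directions, as in a cointegrated system. To reach the rate $pk^{1/2}$, we add at each frequency scale more latent factors than can be learnt there. The change then resembles one further factor.

\section{Proofs of main results}
\label{Sec:Proofs}

\begin{proof}[Proof of Theorem~\ref{Thm:Main}]
The lower bound follows from Theorem~\ref{Thm:Lower}. For the upper bound, reject if Algorithm~\ref{Algo:Multiple} with $\alpha=1/20$ returns an interval, and apply Theorem~\ref{Thm:Multiple} with $\ell_1=n/4$. Here $A_1=H_k+\log80\le CH_k$ and $\lambda\le C\log(np)$. The sum of the error probabilities is at most $3\alpha<1/5$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{Prop:Leverage}]
We may assume that $r\ge k$, since otherwise the bound exceeds one. Restrict the sequence to a fixed set of $k$ coordinates. Put $G:=\sum_{|j|\le r}\xi_j\xi_j^\top$, which is almost surely invertible, and
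\[
\Lambda:=\xi_0^\top G^{-1}\xi_0=\max_{a\ne0}\frac{(a^\top\xi_0)^2}{a^\top Ga}.
\]
By Markov's inequality and a union bound over supports, it suffices to prove that
\begin{equation}
\label{Eq:Mgf}
\E\,2^{r\Lambda/8}\le e^{7k}.
\end{equation}

Given $\xi$, draw $a\sim N_k(0,G^{-1})$, and put $y:=(a^\top\xi_j)_{|j|\le r}$. Then
\begin{equation}
\label{Eq:GivenXi}
y_0\mid\xi\sim N(0,\Lambda)\qquad\text{and}\qquad\|y\|_2^2\sim\chi_k^2 .
\end{equation}
We now condition on $a$ instead. Let $\E_a$ denote expectation under the centred Gaussian law whose density with respect to the law of $\xi$ is proportional to $\exp\{-\sum_j(a^\top\xi_j)^2/2\}$. By Bayes' theorem, $\E(F\mid a)=\E_a(wF)/\E_aw$ for $F\ge0$, where $w:=(\det G)^{1/2}$.

Write $\|w\|_{(q)}:=(\E_aw^q)^{1/q}$. Since $w^2$ is a polynomial of degree $2k$, (F3) gives $\|w\|_{(8)}\le3^{k/2}\|w\|_{(4)}$. H\"older's inequality gives $\|w\|_{(4)}\le\|w\|_{(1)}^{1/7}\|w\|_{(8)}^{6/7}$. Hence $\|w\|_{(2)}\le\|w\|_{(4)}\le27^k\|w\|_{(1)}$, and by Cauchy--Schwarz,
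\begin{equation}
\label{Eq:Transfer}
\E(F\mid a)\le27^k(\E_aF^2)^{1/2}.
\end{equation}

For fixed $a$, let $\Gamma$ be the Toeplitz covariance matrix of $(a^\top\xi_j)_{|j|\le r}$ under the original law. Under $\E_a$, we have $y\sim N(0,V)$ with $V:=\Gamma(I+\Gamma)^{-1}$. This is also the conditional covariance of an $N(0,\Gamma)$ vector observed with additive standard white noise. Let $V'$ be the corresponding matrix for the index set $\{0,\dots,r\}$. For $0\le j\le r$, keeping only the observations in $[-j,r-j]$ cannot decrease the conditional variance at zero. By stationarity, therefore, $V_{00}\le V'_{jj}$. Eigenvalue interlacing gives $\tr V'\le\tr V$, so
\begin{equation}
\label{Eq:Diagonal}
V_{00}\le(\tr V)/r .
\end{equation}

The eigenvalues of $V$ lie in $[0,1]$, so~\eqref{Eq:Transfer} yields
\[
\E(e^{-\|y\|_2^2/4}\mid a)\le27^k\det(I+V)^{-1/4}\le27^k2^{-\tr V/4}.
\]
By Jensen's inequality, $2^{\tr V/4}\le27^k\E(e^{\|y\|_2^2/4}\mid a)$. Hence $\E\,2^{\tr V/4}\le27^k2^{k/2}$ by~\eqref{Eq:GivenXi}. Finally, take $v^2=r(\log2)/4$. Then~\eqref{Eq:GivenXi}--\eqref{Eq:Diagonal} give
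\[
\E\,2^{r\Lambda/8}=\E e^{vy_0}\le27^k\,\E e^{v^2V_{00}}\le27^k\,\E\,2^{\tr V/4}\le(729\sqrt2)^k\le e^{7k},
\]
which is~\eqref{Eq:Mgf}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{Cor:Leverage}]
The first claim is Proposition~\ref{Prop:Leverage} with $s=1/2$. For the second, let $a$ attain $\vartheta_k(\theta)$ with $\sigma(a)=1$. By (F1), the vector $(a^\top\xi_j)_{|j|\le r}$ has norm at most $4\sqrt r$ with probability at least $1-e^{-r}$. Since $|a^\top\beta|>8\sqrt r$, the test then rejects.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{Prop:Key}]
\emph{Step 1: decoupling the key from the noise.} Since $\tau_K(\gamma^2)$ is real and even, $u_j-u_{-j}=\kappa g_j$ for $1\le j\le2m$. By~\eqref{Eq:Spike},
\[
D=\kappa\beta g^\top+E,\qquad E_j:=\sum_lu_l(\xi_{j-l}-\xi_{-j-l}).
\]
As the window fits in $(0,n]$, we have $m\le n$. By Bernstein's inequality for trigonometric polynomials, the maximum of $|\gamma|$ over $26m$ equally spaced points is at least $\frac34\sup|\gamma|$. Each $\gamma(\omega)$ has variance at most $1/(32x)$. Therefore
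\[
\PP(\sup|\gamma|>1/2)\le52me^{-9x/4}\le e^{-x}.
\]

The non-constant Taylor coefficients of $\sqrt{1-y}$ are negative and sum to $-1$. Hence $\tau_K(y)\le1$ and $0\le\tau_K(y)-\sqrt{1-y}\le y^{K+1}$ on $[0,1]$. When $\sup|\gamma|\le1/2$, it follows that $1\le|\hat u|^2\le1+4^{-K}$. Let $E^0$ have columns $\xi_j-\xi_{-j}$. Filtering multiplies the spectral measure by $|\hat u|^2$. So, given such a $g$, the covariance matrix of the $2pm$ entries of $E$ lies between $1$ and $1+4^{-K}$ times that of $E^0$. The Kullback--Leibler divergence between the two laws is at most $pm4^{-2K}/2$. By Pinsker's inequality, their total variation distance is at most $4^{-K}\sqrt{pn}\le e^{-x}$.

At a cost of $2e^{-x}$ in probability, we may therefore replace $E$ by $E^0$, which is independent of $g$. We do so from now on. Then $g^{(2)}\sim N_m(0,I)$ is independent of $(E,O,g^{(1)})$. Since $E$ has a density and $m\ge k$, the set $\mathcal A$ is almost surely compact, and it spans $\R^p$. On a null window, $R$ is independent of $g^{(2)}$ and $0\preceq R\preceq I$. The first claim now follows from (F2).

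\emph{Step 2: the penalty.} Suppose that the window is aligned. Given $D$, and for each support $S$ of size $k$, the subspace $\{O^\top D^\top a:\operatorname{supp}a\subseteq S\}$ has the law of the column space of a standard Gaussian $2m\times k$ matrix. Apply (F1) to the two $m\times k$ halves of that matrix and take a union bound over $S$. For $C_0$ large, with probability at least $1-e^{-x}$,
\[
\|D^{(2)\top}a\|_2\le2\|D^{(1)\top}a\|_2\qquad\text{for all }a\in\mathbb B(k).
\]
Put $\tilde D:=(mM)^{1/2}D^{(2)}$ and $b:=(mM)^{1/2}\kappa\beta\neq 0$. As $M$ is a convex combination of matrices $aa^\top$ with $a\in\mathcal A$, we obtain
\begin{equation}
\label{Eq:Frob}
\|\tilde D\|_2^2\le4m .
\end{equation}

Define
\[
\Omega:=\min\{\|v\|_2^2+\|\tilde D^\top v\|_2^2:\ v^\top b=1\}.
\]
Let $a$ attain $\vartheta_k(\theta)$, scaled so that $\kappa a^\top\beta=1$. Then $\sigma^2(a)=128mx/\{h\vartheta_k^2(\theta)\}$. By (F1), with probability at least $1-2e^{-x}$, we have $\|g\|_2\le2\sqrt m$ and $\|E^\top a\|_2\le3\sigma(a)\sqrt m$. By (F4), $a^\top M^{-1}a\le p\|D^{(1)\top}a\|_2^2$. Taking $v=(mM)^{-1/2}a$ gives
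\[
\Omega\le\Bigl(1+\frac pm\Bigr)\|D^\top a\|_2^2\le18(m+p)\Bigl\{1+\frac{128mx}{h\vartheta_k^2(\theta)}\Bigr\}.
\]
Since $p\le k^{3/2}$, we have $m+p\le2mk^{1/2}$, whereas $m^{3/2}x^{-1/2}\ge m(C_0k/2)^{1/2}$. Also, once $C_0$ is fixed, $(m+p)x^{3/2}m^{-1/2}\lesssim pk^{-1/2}\lambda^2$. Choosing first $C_0$ and then the constant in the statement sufficiently large, we obtain
\begin{equation}
\label{Eq:Omega}
\Omega\le m^{3/2}x^{-1/2}/4000 .
\end{equation}

\emph{Step 3: power.} Condition on $(E,O,g^{(1)})$, which fixes $M$ and $b$, and write $\eta:=g^{(2)}$. Then $\tilde D-b\eta^\top$ is fixed. Splitting $\R^p$ into the span of $b$ and its orthogonal complement gives
\[
\tilde D^\top\tilde D=A+\|b\|_2^2(\eta+\zeta)(\eta+\zeta)^\top
\]
for a fixed vector $\zeta$ and a fixed matrix $A\succeq0$. Put $R_0:=(I+A)^{-1}$. Minimising over the component of $v$ orthogonal to $b$, and using the Sherman--Morrison formula, we find that
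\[
\Omega=\|b\|_2^{-2}+(\eta+\zeta)^\top R_0(\eta+\zeta),\qquad R=R_0-\Omega^{-1}R_0(\eta+\zeta)(\eta+\zeta)^\top R_0 .
\]
The rank-one term has trace at most one, so
\begin{equation}
\label{Eq:T}
T\ge\tr R_0-\eta^\top R_0\eta-1+\Omega^{-1}\{(\eta+\zeta)^\top R_0\eta\}^2 .
\end{equation}
By (F2) and a Gaussian tail bound, with probability at least $1-3e^{-x}$,
\[
-2\sqrt{mx}\le\eta^\top R_0\eta-\tr R_0\le2\sqrt{mx}+2x,\qquad \zeta^\top R_0\eta\ge-\sqrt{2x}\,\|R_0\zeta\|_2 .
\]

Now intersect this event with those of Step~2. We have $\|R_0\zeta\|_2\le\|R_0^{1/2}\zeta\|_2\le\sqrt\Omega+2\sqrt m$. By~\eqref{Eq:Frob}, $\tr A\le4m$, so $\tr R_0\ge m/5$ by Jensen's inequality. Since $m/x\ge C_0/2$ is large,~\eqref{Eq:Omega} gives
\[
(\eta+\zeta)^\top R_0\eta\ge m/10-\sqrt{2x\Omega}\ge m/20 .
\]
Hence~\eqref{Eq:Omega} and~\eqref{Eq:T} yield $T\ge10\sqrt{mx}-2\sqrt{mx}-2x-1>2\sqrt{mx}$. The exceptional probabilities sum to $8e^{-x}$.
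\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Location}]
Put $\epsilon:=(h\vartheta^2)^{-1/2}$, so that $\epsilon^2\le\delta/C_1$. For $C$ large, the hypothesis gives $N\ge H_k+\log(20/\delta)$. Let $t_0$ be the grid point with $t_0<z\le t_0+h_0$, and put $\mathcal T:=\{t_0-h_0,t_0,t_0+h_0\}$. Since $(6r+5)h_0\le n/4$, all intervals that the algorithm uses at $t\in\mathcal T$ lie in $(0,n]$. Probabilities in Steps~1 and~2 are conditional on $U$.

\emph{Step 1: the selected grid point lies in $\mathcal T$.} For $C_1$ large, $h_0\vartheta^2=N/\epsilon^2>256r$. By Corollary~\ref{Cor:Leverage}, the window $(t_0,h_0,2r)$ is rejected with probability at least $1-e^{-N}$. There are at most $n/h_0\le400^2N$ grid windows $(t,h_0,r)$. By Proposition~\ref{Prop:Leverage}, with probability at least $1-400^2Ne^{8H_k-r/48}\ge1-e^{-N}$, all of them satisfy
\begin{equation}
\label{Eq:Quarter}
(a^\top\xi_0)^2\le\frac14\sum_{|j|\le r}(a^\top\xi_j)^2\qquad\text{for all }a\in\mathbb B(k).
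\end{equation}
Consider a grid window $(t,h_0,2r)$ with $t\notin\mathcal T$. Then $Y_j=\xi_j$ except for at most one index $j^*\ne0$. If there is no such index in $[-r,r]$, then~\eqref{Eq:Quarter} prevents rejection. Otherwise, apply~\eqref{Eq:Quarter} at $t$ and at $t+3j^*h_0$. Each of $(a^\top\xi_0)^2$ and $(a^\top\xi_{j^*})^2$ is at most a quarter of $\sum_{|j|\le2r}(a^\top\xi_j)^2$. The remaining terms thus sum to at least $(a^\top\xi_0)^2$, and again there is no rejection.

\emph{Step 2: the direction is good.} Fix $t\in\mathcal T$ and run Steps~2--4 of the algorithm at this $t$. Let $e(a)\in\R^{5N}$ be the noise part of $a^\top Z^{(0)}$; its entries sum to zero. For each unit vector $w$ with zero sum, the noise parts of $Z^{(j)}w$ form a stationary Gaussian sequence. Apply Proposition~\ref{Prop:Leverage} with $s=1/2$ to each $w$ in a $1/2$-net of size at most $5^{5N}$. With probability at least $1-5^{5N}e^{8H_k-r/24}\ge1-e^{-N}$,
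\begin{equation}
\label{Eq:Certify}
\|e(a)\|_2\le2\|Z(a)\|_{\op}\qquad\text{for all }a\in\mathbb B(k).
\end{equation}
The first $N$ blocks precede the change and the last $N$ follow it. Hence
\begin{equation}
\label{Eq:ThetaHat}
|a^\top(\hat\theta-\theta)|\le(2/N)^{1/2}\|e(a)\|_2 .
\end{equation}

Let $a_*$ attain $\vartheta_k(\theta)$ with $a_*^\top\theta=1$. The entries of $Z(a_*)$ are centred and jointly Gaussian, with covariance at most $\epsilon^2I$. By (F1), $\|Z(a_*)\|_{\op}\le C\epsilon\sqrt N$ with probability at least $1-e^{-N}$. In the rest of this step and the next, constants do not depend on $C_1$. By~\eqref{Eq:Certify} and~\eqref{Eq:ThetaHat}, $a_*^\top\hat\theta\ge1/2$ for $C_1$ large. So $a_*/(a_*^\top\hat\theta)$ is feasible, and $\|Z(\hat a)\|_{\op}\le C\epsilon\sqrt N$. Using~\eqref{Eq:Certify} and~\eqref{Eq:ThetaHat} again, with $e:=e(\hat a)$,
\begin{equation}
\label{Eq:Good}
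\|e\|_2^2\le C\epsilon^2N\qquad\text{and}\qquad|\hat a^\top\theta-1|\le C\epsilon .
\end{equation}

\emph{Step 3: most positions in the cell are located correctly.} Let $i^*$ index the block that includes time $z$. By~\eqref{Eq:Good}, for $C_1$ large,
\[
|y_l-\mathbf 1_{\{l>i^*\}}-e_l|\le1/4\qquad\text{for all }l\ne i^*.
\]
If $\hat\imath>i^*$, then $\sum_{i^*<l\le\hat\imath}(y_l-1/2)\le0$, so $|e_l|$ has average at least $1/4$ on $(i^*,\hat\imath]$. If $\hat\imath<i^*-1$, the same holds on $(\hat\imath,i^*-1]$. In either case, $i^*$ belongs to the union $\mathcal B$ of all integer intervals on which $e_l^2$ has average at least $1/32$. A minimal subcover of $\mathcal B$ covers each point at most twice, so $|\mathcal B|\le64\|e\|_2^2$.

By stationarity, the increments of $(W_{t_0+s})_s$ are independent of $U$. For each of the three values of $t-t_0$, the objects $Z(\cdot)$, $\hat\theta$, $\hat a$, $e$ and $\mathcal B$ are functions of these increments and $\theta$ alone. In contrast, $i^*$ is a function of $U$ and is uniform on $N$ values. The probability that~\eqref{Eq:Good} holds and $i^*\in\mathcal B$ is therefore at most $C\epsilon^2$.

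Altogether, $\hat\imath\in\{i^*-1,i^*\}$ except with probability at most $8e^{-N}+C\epsilon^2$, which is at most $\delta$ for $C_1$ large. In that case $|\hat z-z|\le h\le2C_1/(\delta\vartheta^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Multiple}]
By Corollary~\ref{Cor:Leverage} and $C_0\ge216$, a leverage test rejects a null window with probability at most $e^{-k}(\alpha h/n)^9$. There are at most $n/h$ values of $t$ at scale $h$, so these probabilities sum to at most $2\alpha^9\le\alpha/2$. There are at most $2np$ key tests, and by Proposition~\ref{Prop:Key} they contribute at most $6npe^{-2\lambda}\le\alpha/2$. This proves (a).

For (b), fix $i\in\mathcal I$ and drop it from the notation. We show that, with probability at least $1-\alpha\ell/n$, some rejected interval of length at most $\ell/4$ contains $z$. For each $h$, choose $t\in h\mathbb Z$ with $t\le z\le t+h$. If $9rh\le\ell/4$, then $(t,h,r)$ fits in $(0,n]$ and is aligned with the change, because $\ell\le\Delta$.

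Under~\eqref{Eq:CondA}, let $h$ be the largest power of two not exceeding $\ell/(C_2A)$, for a large constant $C_2$. The radius of the leverage test satisfies
\[
r\le C_0\{A+\log(2C_2A)\}+1\le C_2A/36,
\]
so $9rh\le\ell/4$. For $C$ large, $h\vartheta_k^2\ge\ell\vartheta_k^2/(2C_2A)>128r$. Corollary~\ref{Cor:Leverage} applies, with failure probability $e^{-r}\le\alpha\ell/n$.

Under~\eqref{Eq:CondB} with $k<p^{2/3}$, we have $A\le2k\lambda$ and $k^2\le pk^{1/2}$, so the preceding argument applies after enlarging $C$. If $k\ge p^{2/3}$, take the radius $r\lesssim k\lambda^2$ of the key test, and let $h$ be the largest power of two not exceeding $\ell/(36r)$. Then $h\vartheta_k^2\ge\ell\vartheta_k^2/(72r)$. For $C$ large, Proposition~\ref{Prop:Key} applies, with failure probability $8e^{-2\lambda}\le\alpha\ell/n$.

Since $\sum_i\ell_i\le n$, all these rejections occur together with the event in (a) with probability at least $1-2\alpha$. Each rejected interval meets a selected interval that is no longer than itself. For the rejected interval around $z_i$, this selected interval lies within distance $\ell_i/2$ of $z_i$. It contains a changepoint by (a), and the only candidate is $z_i$. The final assertion follows because the output intervals are disjoint.
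\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Lower}]
Let $(e_l)_{-n/2<l\le n/2}$ be the real orthonormal Fourier basis of $\R^n$, with $e_l$ and $e_{-l}$ the cosine and sine at frequency $2\pi|l|/n$. Consider a centred Gaussian $p\times n$ matrix whose coefficient vectors in this basis are independent, with covariances depending only on $|l|$. It is a stretch of a periodic stationary process. Given the mixing parameters, every noise matrix below has this form and includes a white noise component, so it belongs to $\mathcal W$.

Let $\Pi_q$ be the projection onto the span of $\{e_l:|l|\le q\}$. Let $f_t:=\mathbf 1_{\{t>z\}}-(n-z)/n$, so that $f^\top e_0=0$. Summing a geometric series gives, for integers $l,q\ge1$,
\begin{equation}
\label{Eq:Fourier}
\sum_{|j|=l}(f^\top e_j)^2\le\frac n{2l^2},\qquad\|(I-\Pi_q)f\|_2^2\le\frac n{2q}.
\end{equation}
We treat the two terms of $\mathcal E_-$ separately, and use the bound $4\TV^2(P,Q)\le\int dQ^2/dP-1$.

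\medskip\noindent\emph{The first term.} Put $q:=\sqrt n\vartheta/2$. Let $\Gamma$ have eigenvalue $1+q^2/l^2$ on $e_l$ for $l\ne0$, and eigenvalue $1$ on $e_0$. Comparison with integrals and~\eqref{Eq:Fourier} give $\log\det\Gamma\le2\pi q$ and $\vartheta^2f^\top\Gamma^{-1}f\le\pi q$. Take $P$ and $Q_a$ as in Lemma~\ref{Lemma:Cross}, with $v=\vartheta f$. Under $Q_a$, the change is $\vartheta a$ and $\sigma(a)=1$.

Let $Q_z$ be the mixture of $Q_a$ over $a=k^{-1/2}\mathbf 1_S$, with $S$ a uniformly random set of size $k$. For independent copies, $a^\top a'=|S\cap S'|/k\in[0,1]$. By Lemma~\ref{Lemma:Cross} and (F5),
\[
\int\frac{dQ_z^2}{dP}\le\E e^{2\pi q|S\cap S'|/k}\le\exp\Bigl\{\frac{k^2}p\bigl(e^{2\pi q/k}-1\bigr)\Bigr\}.
\]
If $2\pi q\le k\log(1+p/k^2)/100$, this is at most $e^{1/100}$, and so $\TV(P,Q_z)\le1/10$.

\medskip\noindent\emph{The second term.} Write $L:=\log(np)$ and $\mathcal R:=\min(k^2,k^{3/2}p^{1/4},pk^{1/2})$. Let $\varepsilon>0$ be small. Below, $o(1)$ denotes a quantity that tends to zero with $\varepsilon$, uniformly in $n,p,k$ and $z$. Put
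\[
q:=\lfloor\varepsilon k/(6L)\rfloor,\qquad\vartheta_0^2:=\varepsilon^2\mathcal R/(nL^2).
\]
If $q=0$, then $\mathcal R/L^3\le36/\varepsilon^2$. In that case it suffices to take white noise and a change of size $\vartheta$ in one coordinate, for which the total variation distance is at most $\sqrt n\vartheta/2$. We may thus assume that $q\ge1$, so that $q\ge\varepsilon k/(12L)$.

\emph{Step 1: the change resembles a Gaussian factor.} Let $\Gamma:=I+(p^2-1)\Pi_q$, and take $Q_a$ as in Lemma~\ref{Lemma:Cross} with $v=\vartheta_0f$. Let $a$ have a uniformly random support of size $k$, with independent symmetric entries $\pm k^{-1/2}$ on it. Call the mixture $Q'$. Put $\bar f:=(I-\Pi_q)f$, and let $P'$ be the law with independent $N_n(0,\Gamma+\vartheta_0^2\bar f\bar f^\top/p)$ rows. We claim that $\TV(P',Q')=o(1)$.

Put $J:=\log\det\Gamma$ and $s:=\vartheta_0^2\|\bar f\|_2^2$. By the choice of $q$ and~\eqref{Eq:Fourier},
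\begin{equation}
\label{Eq:Small}
J\le\varepsilon k,\qquad s\le6\varepsilon\min(k,\ k^{1/2}p^{1/4},\ pk^{-1/2}).
\end{equation}
Both $P'$ and $Q_a$ factorise over three subspaces of $\R^n$: the range of $\Pi_q$, the span of $\bar f$, and the remainder, on which they agree. Write $\rho:=a^\top a'$. By Lemma~\ref{Lemma:Cross}, the first subspace contributes to $\int dQ_adQ_{a'}/dP'$ a factor of at most $\exp(\varepsilon^2+J\rho^2/2)$, since $n\vartheta_0^2/p^2\le\varepsilon^2$.

On the second subspace, after rescaling, the two laws are $N_p(0,I)$ and $N_p(\sqrt{pb}\,a,(1-b)I)$, where $b:=s/(p+s)$. Put $t:=pb/(1-b^2)$, so that $pb\le t\le s$. By~\eqref{Eq:Gauss}, this subspace contributes
\[
(1-b^2)^{-p/2}e^{t(\rho-b)}\le e^{t\rho-tb/2}\le\exp\Bigl(t\rho-\frac{t^2}{2p}+\frac{t^4}{2p^3}\Bigr).
\]
Let $g\sim N(0,1)$ be independent of $\rho$, and put $t':=t+\sqrt Jg$. Since $t^4/p^3\le t^4/(k^2p)=o(1)$, we obtain
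\begin{equation}
\label{Eq:Second}
\int\frac{(dQ')^2}{dP'}\le\{1+o(1)\}\,e^{-t^2/(2p)}\,\E e^{t'\rho}.
\end{equation}

On the event $\{|t'|\le k\}$, we have $Jg^2\le4k^2$, so $t'^4\le8t^4+32k^2Jg^2$. On this event, (F5) gives
\[
\log\E(e^{t'\rho}\mid g)\le\frac{k^2}p\Bigl(\cosh\frac{t'}k-1\Bigr)\le\frac{t'^2}{2p}+\frac{t'^4}{k^2p}\le\frac{t^2}{2p}+\frac{8t^4}{k^2p}+\frac{t\sqrt J}{p}g+\frac{33J}pg^2 .
\]
By~\eqref{Eq:Small}, the three coefficients after $t^2/(2p)$ are $o(1)$. This event therefore contributes at most $\{1+o(1)\}e^{t^2/(2p)}$ to $\E e^{t'\rho}$. For its complement, use $|\rho|\le1$ and put $\omega:=\varepsilon^{-1/2}$. The contribution is at most
\[
e^{-\omega k}\E e^{(\omega+1)|t'|}\le2\exp\{-\omega k+(\omega+1)t+(\omega+1)^2J/2\}=o(1).
\]
So~\eqref{Eq:Second} is at most $1+o(1)$, which proves the claim.

\emph{Step 2: hiding this factor among stationary ones.} Put $q_j:=2^jq$, and let $j_0\le2L$ be the first index $j\ge0$ with $q_j\ge n/2$. For $1\le j\le j_0$, put $d_j:=8\operatorname{rank}\Pi_{q_j}\le40q_{j-1}$. Let $\Xi_j\in\R^{d_j\times n}$ have independent $N_n(0,\Pi_{q_j})$ rows, and let $B_j\in\R^{p\times d_j}$ have independent $N(0,1/d_j)$ entries. Take all these matrices independent of each other and of everything else, and put $F:=\sum_jB_j\Xi_j$.

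Let $Q''$ and $P''$ be obtained from $Q'$ and $P'$ by adding $F$ to the data. By Step~1, $\TV(P'',Q'')=o(1)$. Let $P$ be obtained by adding $F$ to a matrix with independent $N_n(0,\Gamma)$ rows. Conditioning on the $B_j$ shows that $P$ is a mixture of laws in $\mathcal P_0$. It does not depend on $z$.

To compare $P$ and $P''$, condition instead on the Wishart matrices $S_j:=\Xi_j^\top\Xi_j/d_j$. Define
\[
f_{(j)}:=(\Pi_{q_j}-\Pi_q)f,\qquad \Psi_j:=\frac{\vartheta_0^2}p\bigl(f_{(j)}f_{(j)}^\top-f_{(j-1)}f_{(j-1)}^\top\bigr).
\]
Under $P$ and $P''$, the rows are conditionally independent centred Gaussian vectors, with covariances $\Gamma+\sum_jS_j$ and $\Gamma+\sum_j(S_j+\Psi_j)$ respectively. The matrix $\Psi_j$ is supported on the range of $\Pi_{q_j}$, and~\eqref{Eq:Fourier} gives
\[
\|\Psi_j\|_2\le\frac{2\vartheta_0^2}p\|f_{(j)}\|_2\|f_{(j)}-f_{(j-1)}\|_2\le\frac{n\vartheta_0^2}{p\sqrt{qq_{j-1}}}.
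\]
By Lemma~\ref{Lemma:Wishart},
\[
\TV(P,P'')\le\sum_{j=1}^{j_0}\sqrt{d_j}\,\|\Psi_j\|_2\le\frac{14Ln\vartheta_0^2}{p\sqrt q}\le C\varepsilon^{3/2}.
\]

\emph{Step 3: the strength of the change.} Under $Q''$, given $a$ and the $B_j$, the noise belongs to $\mathcal W$, the change is $\vartheta_0a$, and $\sigma^2(a)\le1+\sum_j\|B_j^\top a\|_2^2$. The right-hand side has mean at most $3L$, so it is at most $3L/\varepsilon$ with probability at least $1-\varepsilon$. Let $Q_z$ be $Q''$ conditioned on this event. Then $\TV(P,Q_z)=o(1)$, and every component of $Q_z$ has $n\vartheta_k^2(\theta)\ge\varepsilon^3\mathcal R/(3L^3)$. Fixing $\varepsilon$ sufficiently small completes the proof.
\end{proof}

\section{Auxiliary results}
\label{Sec:Aux}

We use the following standard facts, in which $x>0$.
\begin{enumerate}
\item[(F1)] A centred Gaussian vector in $\R^d$ with covariance at most $\sigma^2I$ has norm at most $\sigma(\sqrt d+\sqrt{2x})$ with probability at least $1-e^{-x}$. Arranged as a $d_1\times d_2$ matrix, it has operator norm at most $\sigma(\sqrt{d_1}+\sqrt{d_2}+\sqrt{2x})$ with probability at least $1-e^{-x}$. A standard Gaussian $m\times k$ matrix has smallest singular value at least $\sqrt m-\sqrt k-\sqrt{2x}$ with probability at least $1-e^{-x}$. See \citet{DS} for independent entries; the upper bounds extend by Anderson's inequality.
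\item[(F2)] If $g\sim N_m(0,I)$ and $0\preceq R\preceq I$, then each of the events $g^\top Rg-\tr R<-2\sqrt{mx}$ and $g^\top Rg-\tr R>2\sqrt{mx}+2x$ has probability at most $e^{-x}$ \citep{LM}.
\item[(F3)] A polynomial $F$ of degree $d$ in a Gaussian vector satisfies $(\E F^4)^{1/4}\le3^{d/2}(\E F^2)^{1/2}$ \citep[Chapter~5]{Janson}.
\item[(F4)] If a compact set $\mathcal A$ spans $\R^p$, then the determinant has a unique maximiser $M$ on the convex hull of $\{aa^\top:a\in\mathcal A\}$. It is positive definite, and $a^\top M^{-1}a\le p$ for all $a\in\mathcal A$ \citep{KW}.
\item[(F5)] If $S,S'$ are independent uniformly random subsets of $\{1,\dots,p\}$ of size $k$, then $\E s^{|S\cap S'|}\le\exp\{k^2(s-1)/p\}$ for $s\ge1$. This follows from \citet[Theorem~4]{Hoeffding}.
\end{enumerate}

Write $\phi_{\nu,v}$ for the $N(\nu,v)$ density. For $b_1,b_2\in[0,1)$, completing the square gives
\begin{equation}
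\label{Eq:Gauss}
\int\frac{\phi_{\nu_1,1-b_1}\phi_{\nu_2,1-b_2}}{\phi_{0,1}}=\frac1{\sqrt{1-b_1b_2}}\exp\biggl\{\frac{2\nu_1\nu_2-b_2\nu_1^2-b_1\nu_2^2}{2(1-b_1b_2)}\biggr\}.
\end{equation}

\begin{lemma}
\label{Lemma:Cross}
Let $v\in\R^d$ and $\Gamma\succeq I_d$. Let $P$ be the law of a $p\times d$ matrix $X$ with independent $N_d(0,\Gamma)$ rows. For a unit vector $a$, let $Q_a$ be the law under which $X^\top a\sim N_d(v,I)$ and, independently, $(I-aa^\top)X$ is distributed as under $P$. Then, for unit vectors $a,a'$ and $\rho:=a^\top a'$,
\[
\int\frac{dQ_a\,dQ_{a'}}{dP}\le\exp\Bigl(\rho\,v^\top\Gamma^{-1}v+\frac{\rho^2}2\log\det\Gamma\Bigr).
\]
\end{lemma}

\begin{proof}
Both sides factorise in an eigenbasis of $\Gamma$, so we may take $d=1$. Put $b:=1-1/\Gamma$ and $\nu:=v/\sqrt\Gamma$. The likelihood ratios are $\varphi(y)$ and $\varphi(y')$, where $\varphi:=\phi_{\nu,1-b}/\phi_{0,1}$, and where $y,y'$ are standard normal under $P$ with correlation $\rho$. We have $\E\{\varphi(y')\mid y\}=\phi_{\rho\nu,1-b\rho^2}(y)/\phi_{0,1}(y)$. By~\eqref{Eq:Gauss}, the integral equals
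\[
(1-b^2\rho^2)^{-1/2}\exp\{\rho\nu^2/(1+b\rho)\}.
\]
Now $\rho/(1+b\rho)\le\rho$, and $-\log(1-b^2\rho^2)\le-\rho^2\log(1-b)$ by convexity.
\end{proof}

\begin{lemma}
\label{Lemma:Wishart}
Let $d=8r$, and let $S:=\Xi^\top\Xi/d$, where $\Xi$ is a standard Gaussian $d\times r$ matrix. For every symmetric $r\times r$ matrix $\Psi$, the laws of $S$ and $S+\Psi$ are at total variation distance at most $\sqrt d\,\|\Psi\|_2$.
\end{lemma}

\begin{proof}
The density $\varphi$ of $S$ is proportional to $(\det S)^{(d-r-1)/2}e^{-d\tr S/2}$ on the positive definite cone and vanishes elsewhere. It is twice continuously differentiable on the space of symmetric matrices, because $(d-r-1)/2\ge3$. The distance is at most $\frac12\int|\partial_\Psi\varphi|\le\frac12\mathcal J^{1/2}$, where $\mathcal J:=\E(\partial_\Psi\log\varphi)^2$. Integration by parts gives
\[
\mathcal J=\frac{d-r-1}2\,\E\tr(S^{-1}\Psi S^{-1}\Psi)\le\frac d2\tr(\Psi^2\,\E S^{-2}).
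\]
By the inverse Wishart moment formula \citep{vonRosen},
\[
\E S^{-2}=\frac{d^2(d-1)}{(d-r)(d-r-1)(d-r-3)}\,I\preceq4I .
\]
Hence $\mathcal J\le2d\|\Psi\|_2^2$, and the result follows.
\end{proof}

\end{document}
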